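# The Optimal Acceleration of Natural Gradient by Higher-Order Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

With exact geodesic steps, natural gradient converges at a rate that does not depend on the parameterization. Practical updates follow geodesics only to a finite order $p$, and experiments indicate that raising $p$ speeds up training. In this paper, we determine the size of this speedup. Consider losses that are smooth in the Fisher metric, Fisher matrices with condition number $\kappa$, and connections with $p-1$ bounded derivatives. We prove that the oracle complexity of finding an $\varepsilon$-stationary point from a loss gap $\Delta$ is
$$\Theta\Big(\Delta\,\varepsilon^{-2}+\Delta\,\kappa^{\frac1{2p+1}}\,\varepsilon^{-\frac{2p+2}{2p+1}}\Big).$$
The upper bound is attained in every dimension by natural gradient with an order-$p$ geodesic correction and ordinary adaptive damping. The lower bound holds for all randomized algorithms, even with access to the model outputs and all their derivatives. We also prove that the same power of $\kappa$ governs standard damping rules in generic curved valleys. This offers an explanation for convergence exponents measured in earlier experiments.

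## 1 Introduction

Many models are hard to train because their predictions are far more sensitive to some parameter directions than to others. The loss then has narrow valleys, in which gradient descent is slow. Natural gradient (Amari, 1998) measures steps with the Fisher information metric, and its continuous trajectories are the same in every parameterization. A finite step, however, is a straight line in the chosen coordinates. If the valley bends, the step runs into a wall and the conditioning of the Fisher matrix matters again.

Song, Song and Ermon (2018) graded optimizers by the order to which they approximate an invariant method. Plain natural gradient has order one, and their geodesic correction has order two. Their experiments suggested that a higher order gives faster optimization. Corrections of still higher order have since produced large gains (Brooks, 2023; Liu and Zhang, 2026). The accompanying theory concerns approximation errors as the step size tends to zero. It does not say how many iterations a correction saves, or whether another algorithm could save more.

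We answer both questions. With damping, an update of order $p$ reduces the dependence on the Fisher condition number $\kappa$ to $\kappa^{1/(2p+1)}$. This is $\kappa^{1/3}$ for natural gradient and $\kappa^{1/5}$ for geodesic correction. For analytic models, order $\log\kappa$ removes $\kappa$ from the iteration count. Conversely, under the smoothness assumed for the order-$p$ method, no algorithm improves on its query complexity by more than a constant factor.

The exponent comes from a simple balance. A step of length $s$ misses the geodesic by about $\sqrt\kappa\,s^{p+1}$ in the Fisher metric. With suitable damping, the loss pays for the square of this error. The step gains at least about $\varepsilon s$, so it succeeds when $\kappa s^{2p+2}\lesssim\varepsilon s$. For the lower bound, we build a model in which this squared error cannot be recovered afterwards.

## 2 Preliminaries

### 2.1 Riemannian Geometry in Coordinates

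Let $\theta\in\mathbb R^n$ be the parameters, $L(\theta)$ a smooth loss and $g(\theta)$ a smooth Fisher matrix. We write $\nabla L$ for the ordinary gradient, $|u|$ for the Euclidean norm and $|u|_A=(u^\top Au)^{1/2}$. Tensors carry Euclidean operator norms. The Levi-Civita connection and the Riemannian Hessian are
$$\Gamma^\mu_{\alpha\beta}=\tfrac12g^{\mu\nu}(\partial_\alpha g_{\nu\beta}+\partial_\beta g_{\nu\alpha}-\partial_\nu g_{\alpha\beta}),\qquad H(u,w)=D^2L[u,w]-\nabla L\cdot\Gamma(u,w),$$
where repeated indices are summed. Geodesics solve $\ddot\gamma=-\Gamma(\dot\gamma,\dot\gamma)$. A point is *$\varepsilon$-stationary* if $|\nabla L|_{g^{-1}}\le\varepsilon$. This condition is independent of coordinates.

### 2.2 Regular Problems

Fix an integer $p\ge1$ and a starting point $\theta_0$ with $L(\theta_0)-\inf L\le\Delta$. We call the problem *$p$-regular* if the following hold on an open set $U$ containing $S=\{L\le L(\theta_0)\}$:

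- **(A1)** $I\preceq g\preceq\kappa I$.
- **(A2)** $\|D^j\Gamma\|\le1$ for $0\le j\le p-1$.
- **(A3)** $|H(u,u)|\le|u|_g^2$ for all $u$.

Assumption (A3) is the usual intrinsic smoothness of the loss, and (A2) says that geodesics bend on a unit scale in parameter space. We assume no convexity, no flatness and no gap in the spectrum of $g$.

The unit constants are a normalization. Suppose instead that $\mu I\preceq g\preceq\mu\kappa I$, $\|D^j\Gamma\|\le R^{-j-1}$ and $|H(u,u)|\le\beta|u|_g^2$. Rescaling $\theta$, $g$ and $L$ gives (A1)–(A3). In the original units, the method below then has learning rate $1/\beta$ and smallest damping $\mu$.

### 2.3 Revisiting the Riemannian Euler Method

The Riemannian Euler method follows the geodesic with initial velocity $-g^{-1}\nabla L$ for unit time. It is exactly invariant. By (A3), each step lowers the loss by at least $\frac12|\nabla L|_{g^{-1}}^2$, so $O(\Delta/\varepsilon^2)$ steps suffice for every $\kappa$. Each step, however, requires the exact solution of a differential equation. Any dependence on $\kappa$ below is the cost of not having that solution.

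## 3 Damped Geodesic Correction

### 3.1 The Update

For a damping $\lambda>0$, put
$$g_\lambda=g+\lambda I,\qquad v=-g_\lambda^{-1}\nabla L,\qquad \delta_\lambda=|\nabla L|_{g_\lambda^{-1}}=|v|_{g_\lambda}.$$
Let $\gamma$ be the geodesic of the metric $g_\lambda$ with $\gamma(0)=\theta$ and $\dot\gamma(0)=v$. The *order-$p$ update* is
$$\theta_+=\theta+\sum_{j=1}^p\frac{\gamma^{(j)}(0)}{j!}.\tag{1}$$
For $p=1$ this is damped natural gradient. For $p=2$ it is geodesic correction with the damping $\lambda I$ in both linear solves. In general, differentiating the geodesic equation gives each coefficient from one linear system with matrix $g_\lambda(\theta)$. An update therefore needs one factorization and $p$ solves.

We choose the damping by a rule of Levenberg–Marquardt type, which does not use $\kappa$ or $\Delta$.

**Algorithm 1.** Start from $\theta=\theta_0$ and $\lambda=1$. Until $\theta$ is $\varepsilon$-stationary, repeat the following *trial*.

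1. Compute $\theta_+$ from (1).
2. If $L(\theta_+)\le L(\theta)-\frac14\delta_\lambda^2$, accept: set $\theta\leftarrow\theta_+$ and $\lambda\leftarrow\max(1,\lambda/2)$.
3. Otherwise reject: set $\lambda\leftarrow2\lambda$.

### 3.2 Convergence Theorem

Define
$$N_p=\Delta\,\varepsilon^{-2}+\Delta\,\kappa^{\frac1{2p+1}}\,\varepsilon^{-\frac{2p+2}{2p+1}}.$$

**Theorem 1.** *Let $0<\varepsilon\le\min(1,\sqrt\Delta)$. On every $p$-regular problem, Algorithm 1 stops after $O(N_p)$ trials. The implied constant depends only on $p$.*

*Proof.* See Appendix A.

The first term is the rate of the invariant method. The second has the same power of $\varepsilon$ as tensor methods of order $2p+1$ (Birgin et al., 2017), although Algorithm 1 uses only first derivatives of the loss and solves only linear systems.

**Corollary 1.** *Suppose also that $\Delta\le1$ and $|\nabla L|_{g^{-1}}^2\ge2\alpha(L-\inf L)$ on $S$, where $0<\alpha\le1$. With restarts, Algorithm 1 reaches $L-\inf L\le\tau<1$ in $O\big(\alpha^{-1}(\kappa^{1/(2p+1)}+\log(1/\tau))\big)$ trials.*

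**Corollary 2.** *Suppose the problem is $1$-regular and $\Gamma$ extends holomorphically, with norm at most $1$, to the complex unit ball around each point of $S$. Then Theorem 1 holds for every $p$ with an absolute constant. In particular, any $p\ge\log\kappa$ gives $O(\Delta/\varepsilon^2)$ trials.*

*Proof.* Both corollaries are proved in Appendix A.

## 4 A Matching Lower Bound

An arbitrary algorithm may use momentum, move uphill, or try to repair the error of a long step afterwards. None of this helps in the worst case.

We prove this for maximum likelihood in Gaussian regression models $\mathcal N(r(\theta),I)$ with observation $0$. Up to an additive constant, $L=\frac12|r|^2$. The Fisher matrix is $g=J^\top J$, where $J=Dr$. A *query* at $\theta$ returns $r(\theta)$ and all its derivatives, and so determines $L$, $g$ and all their derivatives there. An algorithm's output counts as a query.

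**Theorem 2.** *For every $p\ge1$ there is $c>0$ with the following property. Let $\kappa\ge9$, $\Delta>0$ and $0<\varepsilon\le c\min(1,\sqrt\Delta)$. There is a finite family of $p$-regular Gaussian regression problems, with $U=\mathbb R^n$ and $n$ polynomial in $N_p$, such that for every randomized algorithm run on a uniformly random member, with probability at least $1/2$ none of the first $cN_p$ queries is $\varepsilon$-stationary.*

*Proof.* See Appendix B.

Each trial of Algorithm 1 makes one new query, so the two theorems determine the complexity up to a constant depending on $p$.

The hard problem has a valley of slope about $\varepsilon$. After each stretch of length $s$, the valley shifts sideways by about $s^{p+1}$ in a secret direction, as (A2) allows. The shift has Fisher length about $\sqrt\kappa\,s^{p+1}$. For each shift, the loss has a pit of comparable width, and (A3) allows this pit a depth of about $\kappa s^{2p+2}$. An algorithm that skips the stretch leaves the pit and lands on a plateau, which carries no information about the way back. When $\kappa s^{2p+2}\approx\varepsilon s$, skipping loses as much as it gains. Finally, we chain many valleys, so that skipping through one of them only activates the next.

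## 5 Geodesic Correction for Regression Models

We first check that (A2) and (A3) arise naturally with arbitrarily large $\kappa$. A common source of ill-conditioning is a set of residuals with very different weights.

**Proposition 1.** *Let $L=\frac12\sum_i\omega_ir_i^2$ and $g=J^\top\operatorname{diag}(\omega)J$, with at least $n$ smooth residuals and weights $\omega_i>0$. Suppose every $n\times n$ minor of $J$ is nonzero on a compact set. On that set, $\Gamma$ and each of its derivatives are bounded, and*
$$\big|H(u,u)-|u|_g^2\big|\le C\sqrt L\,|u|\,|u|_g.$$
*All the bounds are independent of the weights.*

*Proof.* See Appendix C.

The standard test problem for geodesic corrections is the curved valley
$$r(x,y)=\big(x,\;K(y-f(x))\big),\qquad\theta_0=(1,f(1)),\tag{2}$$
where $f$ is smooth and $\kappa\asymp K^2$. Let $\sigma$ parameterize the floor $y=f(x)$ by arc length, with $\sigma(0)=\theta_0$. We call the valley *$p$-generic* if $\sigma^{(p+1)}(0)$ has a nonzero component normal to the floor. For $p=1$ this means that the curvature is nonzero. For $p=2$ it means that the derivative of the curvature is nonzero.

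**Theorem 3.** *Fix a $p$-generic valley and $\eta\in(0,\frac14]$. There are $s_0,c>0$ such that the following holds for all large $K$. Consider any sequence of order-$p$ updates from $\theta_0$ with $|v|\le s_0$, in which each damping either*

1. *is at most $K^2$ and satisfies $L(\theta_+)\le L(\theta)-\eta\delta_\lambda^2$, or*
2. *minimizes $L(\theta_+)$ among the dampings with $|v|\le s_0$.*

*Then halving the loss takes at least $cK^{2/(2p+1)}$ updates. Algorithm 1, modified to reject trials with $|v|>s_0$, halves it in $O(K^{2/(2p+1)})$ trials.*

*Proof.* See Appendix C.

Thus extra smoothness does not help these methods unless the order of the update is raised too. The cap $s_0$ excludes long steps that happen to land on the floor. Theorem 3 concerns the stated descent rules: two full Gauss–Newton steps solve (2), possibly by going far uphill. Theorem 2 shows that no such shortcut works on all regular problems.

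Damping is not invariant, but it improves the exponent. A line search alone is polynomially slower.

**Proposition 2.** *Let $f(x)=x^{p+1}$ in (2). Apply (1) with $\lambda=0$ and $v=-h\,g^{-1}\nabla L$, using arbitrary step sizes $h\in[0,1]$. If the loss never exceeds its initial value, then halving it takes $\Omega(K^{1/p})=\Omega(\kappa^{1/(2p)})$ updates.*

*Proof.* See Appendix C.

## 6 Related Work

Transtrum, Machta and Sethna (2011) introduced geodesic acceleration for least squares and tested it on valleys of the form (2). Song, Song and Ermon (2018) extended it to probabilistic models and defined the order of invariance. Brooks (2023) and Liu and Zhang (2026) derived corrections of arbitrary order that reuse one damped matrix. Update (1) is a variant of these methods, and our contribution is the complexity analysis. The closest earlier claim is a heuristic of Brooks, which predicts $K^{1/(p+1)}$ iterations in a valley. He observed that the low-order methods were slower than this.

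Complexity bounds in Riemannian optimization take a retraction as given and assume smoothness along it (Boumal, Absil and Cartis, 2019; Gutman and Lobo, 2026). We account for the queries needed to approximate such a step. For nonlinear systems, Nabou and Necoara (2025) analyze higher-order Taylor models, and Yudin and Gasnikov (2026) give lower bounds and matching algorithms for methods of Gauss–Newton type. Those results use Euclidean smoothness constants of the residuals. We are not aware of an earlier bound relating the order of invariance to the Fisher condition number.

The rejection of good steps near a curved constraint is known as the Maratos effect, and second-order corrections are its classical remedy (Fletcher, 1982). The outer chain in our lower bound adapts the hidden chains of Carmon, Duchi, Hinder and Sidford (2020), who proved the $\Delta/\varepsilon^2$ bound for Euclidean problems. The new ingredient is the system of shifts and pits. It makes the initial loss independent of the length of the chain and produces the second term of $N_p$.

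## 7 Comparison with Published Experiments

We ran no new experiments, but two published studies can be compared with the exponent $2/(2p+1)$.

Brooks (2023) minimized a two-dimensional valley of anisotropy $K$, choosing the damping greedily from a grid. He fitted the iteration counts to powers of $K$.

| Order $p$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Measured exponent | 0.660 | 0.392 | 0.265 | 0.203 |
| Heuristic $1/(p+1)$ | 0.500 | 0.333 | 0.250 | 0.200 |
| $2/(2p+1)$ | 0.667 | 0.400 | 0.286 | 0.222 |

For $p\le2$, his updates coincide with (1), and the measurements are within $0.01$ of our exponent. For $p=3,4$, his updates differ from (1) and the counts are small. These measurements lie between the two predictions, nearer the heuristic.

Liu and Zhang (2026) used a cubic valley with $K=10^6$. With full steps, orders one to four took $8069$, $183$, $33$ and $21$ iterations. The corresponding values of $K^{2/(2p+1)}$ are about $10000$, $251$, $52$ and $22$. Neither study matches the hypotheses of Theorem 3 exactly, so these comparisons are illustrative.

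## 8 Conclusion

We have established the following.

- Damped natural gradient with an order-$p$ geodesic correction depends on the Fisher condition number only through $\kappa^{1/(2p+1)}$, in every dimension and without convexity.
- Its full complexity $N_p$ is optimal on $p$-regular problems among all randomized algorithms with derivative information of any order.
- Standard damping rules show the same exponent in generic curved valleys, while undamped descent can be polynomially slower.

Our hard problems are nonconvex and misspecified, and geodesic convexity or small residuals may allow better rates. The midpoint integrator, the faster geodesic correction of Song et al., and stochastic Fisher estimates are not covered here and are natural next cases.

## Appendix A: Proofs of the Upper Bounds

Write $P=\lambda g_\lambda^{-1}$, so that $0\preceq P\preceq I$. Let $\Gamma_u$ be the matrix $\Gamma(u,\cdot)$, and let $s=|v|$.

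**Lemma 1.** *Let $s\le1/2$. While $\gamma$ stays in $U$ and $t\le1$, we have $|\dot\gamma(t)|\le2s$. If $\gamma([0,1])\subset U$, then $|\gamma(1)-\theta_+|\le C_ps^{p+1}$, where $C_p$ depends only on $p$.*

*Proof.* The metrics $g$ and $g_\lambda$ have the same derivatives, so the connection of $g_\lambda$ is $g_\lambda^{-1}g\Gamma=(I-P)\Gamma$. Metric compatibility gives
$$Dg[u]=g\Gamma_u+\Gamma_u^\top g.\tag{3}$$
Along $\gamma$ we therefore have the closed system
$$\dot\gamma=u,\qquad\dot u=-(I-P)\Gamma(u,u),\qquad\dot P=-(I-P)\Gamma_uP-P\Gamma_u^\top(I-P),\tag{4}$$
in which neither $\lambda$ nor $\kappa$ appears.

Since $|\dot u|\le|u|^2$, we get $|u(t)|\le s/(1-st)\le2s$. Differentiate the equation for $\dot u$ a further $p-1$ times using (4). Each resulting term has $p+1$ factors $u$. Its other factors are $P$, $I-P$ and derivatives of $\Gamma$ of order at most $p-1$. Hence $|\gamma^{(p+1)}|=O(s^{p+1})$, and Taylor's theorem applies. ∎

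**Lemma 2.** *Put $c_p=\min\{100^{-2p},(100C_p)^{-2}\}$. If $\theta\in S$ and $(1+\kappa/\lambda)s^{2p}\le c_p$, then $L(\theta_+)\le L(\theta)-\frac14\delta_\lambda(\theta)^2$.*

*Proof.* We first control how $\delta=\delta_\lambda$ varies on $U$. Let $w=g_\lambda^{-1}\nabla L$, so that $\nabla L-gw=\lambda w$. By (3),
$$D(\delta^2)[u]=2D^2L[u,w]-2w^\top g\,\Gamma(u,w)=2H(u,w)+2\lambda\,w\cdot\Gamma(u,w).$$
We have $|w|_g\le\delta$ and $\lambda|w|^2\le\delta^2$. Since $H$ is symmetric, (A3) gives $|H(u,w)|\le|u|_g|w|_g$. Therefore, wherever $\delta>0$,
$$|D\delta[u]|\le|u|_g+\delta\,|u|.\tag{5}$$

Let $\delta_0=\delta(\theta)$. Consider the path that follows $\gamma$ to $\gamma(1)$ and then the straight segment $\zeta=\theta_+-\gamma(1)$. We estimate along it for as long as it stays in $U$.

The hypothesis gives $s\le1/100$. Geodesics have constant speed, so $|\dot\gamma|_{g_\lambda}=\delta_0$. On the segment, Lemma 1 and $\sqrt\lambda\,s\le\delta_0$ give
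$$|\zeta|_{g_\lambda}\le C_p\sqrt{\kappa+\lambda}\,s^{p+1}\le C_p\sqrt{1+\kappa/\lambda}\;s^p\,\delta_0\le\delta_0/100,$$
and likewise $|\zeta|\le s/100$. The path thus has $g$-length at most $1.01\delta_0$ and Euclidean length at most $0.03$. By (5) and Grönwall's inequality, $\delta\le2.01e^{0.03}\delta_0\le3\delta_0$ along it.

On the geodesic, $(L\circ\gamma)'(0)=-\delta_0^2$ and
$$(L\circ\gamma)''=H(\dot\gamma,\dot\gamma)+\lambda\,w\cdot\Gamma(\dot\gamma,\dot\gamma)\le\delta_0^2+(\sqrt\lambda|w|)(\sqrt\lambda|\dot\gamma|)\,|\dot\gamma|\le(1+6s)\delta_0^2.$$
Hence $L(\gamma(t))\le L(\theta)-(t-0.53t^2)\delta_0^2$. On the segment, $L$ changes by at most $3\delta_0\cdot\delta_0/100$.

These bounds keep first the geodesic, and then the segment, inside the closed set $S\subset U$. The speed is bounded, so the whole path exists and the estimates hold throughout. We conclude that $L(\theta_+)\le L(\theta)-0.44\,\delta_0^2$. ∎

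**Proof of Theorem 1.** Put
$$\lambda_*=\max\{1,(\kappa\varepsilon^{2p})^{1/(2p+1)}\},\qquad d_*=\varepsilon^2/\lambda_*.$$
Then $\Delta/d_*\le N_p$. The damping is always a power of two and at least $1$. We count four kinds of trials.

*Acceptances with $\lambda<2\lambda_*$.* Since $g_\lambda\preceq2\lambda g$ and the current point is not $\varepsilon$-stationary,
$$\delta_\lambda^2\ge\varepsilon^2/(2\lambda).\tag{6}$$
Each such trial lowers $L$ by at least $d_*/16$. There are at most $16\Delta/d_*$ of them.

*Rejections with $\lambda\ge\lambda_*$.* By Lemma 2, a rejection implies $s^2\ge c'\min\{1,(\lambda/\kappa)^{1/p}\}$, where $c'=(c_p/2)^{1/p}$. Both entries of the minimum are at least $\varepsilon^2/\lambda_*^2$, because $\varepsilon\le1\le\lambda_*$ and $\lambda_*^{2p+1}\ge\kappa\varepsilon^{2p}$. Therefore
$$\delta_\lambda^2\ge\lambda s^2\ge c'(\lambda/\lambda_*)\,d_*.$$
Every run of consecutive rejections ends in an acceptance, since $s\to0$ as $\lambda\to\infty$. Suppose a run contains $j\ge1$ rejections with $\lambda\ge\lambda_*$. Its last rejection has $\lambda\ge2^{j-1}\lambda_*\ge j\lambda_*$. As $\delta_{2\lambda}^2\ge\delta_\lambda^2/2$, the following acceptance lowers $L$ by at least $c'jd_*/8$. There are thus at most $8\Delta/(c'd_*)$ such rejections in total.

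*Acceptances with $\lambda\ge2\lambda_*$.* Each moves the damping from $\lambda$ to $\lambda/2$. It can be matched to a distinct earlier rejection at $\lambda/2\ge\lambda_*$, and those have been counted.

*Rejections with $\lambda<\lambda_*$.* For each such $\lambda$, the moves from $\lambda$ to $2\lambda$ outnumber the reverse moves by at most one. The reverse moves are acceptances of the first kind. The number of such values of $\lambda$ is at most $1+\log_2\lambda_*\le2\Delta/d_*$, since $\varepsilon^2\le\Delta$.

The total is $O(c_p^{-1/p}N_p)$, with an absolute implied constant. ∎

**Proof of Corollary 1.** Run Algorithm 1 with tolerances $\varepsilon_j^2=\alpha2^{-j}$ for $j=0,1,\dots$, each time from the previous output. By induction, run $j$ starts with a gap of at most $2^{-j}$. It takes
$$O\big(\alpha^{-1}(1+\kappa^{1/(2p+1)}2^{-jp/(2p+1)})\big)$$
trials by Theorem 1. Sum over $j\le\log_2(1/\tau)$. ∎

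**Proof of Corollary 2.** Rescale time in (4) so that $|u(0)|=1$, and let time be complex. On the region $|\gamma-\theta|<1$, $|u|<2$, $\|P\|<2$, the three right-hand sides have norms at most $2$, $12$ and $24$. The solution is therefore holomorphic in the disc of radius $1/24$, where $|\gamma-\theta|\le1/12$.

By Cauchy's estimates, the Taylor remainder at time $s\le1/100$ is at most $(24s)^{p+1}$. We may thus use $C_p=24^{p+1}$ in Lemma 2, and $c_p^{-1/p}$ is then bounded independently of $p$. ∎

## Appendix B: Proof of the Lower Bound

### B.1 A Chain with Pits

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$. Let $V(z)=\sqrt{1+|z|^2}-1$. Take integers $T,M,m\ge2$ and put $\rho=M^{-1/2}$.

The variables are $z_i\in\mathbb R^m$ for $1\le i\le T$, and $b_{ij}\in\mathbb R^m$ for $1\le i<T$ and $1\le j\le M$. Each block has a *secret*, $u_i$ or $u_{ij}$, drawn independently and uniformly from the $m$ standard basis vectors. Define
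$$d_i=|z_i-4u_i|,\qquad G_i=\chi(2-d_i),\qquad Z_i=\frac1M\sum_{j=1}^M\chi\!\Big(\frac{2|b_{ij}|}{\rho}\Big),\qquad W_i=\chi(Z_i),$$
with $G_0=W_0=1$. Let $B_i=V(z_i-4u_i)-V(z_i)-4$, which lies in $[-8,0]$ because $V$ is $1$-Lipschitz. Set
$$\ell(z,b)=\sum_{i=1}^T\Big\{V(z_i)+W_{i-1}\big(8+G_{i-1}B_i\big)\Big\}.$$
This function is smooth, and each of its derivatives of positive order is bounded.

**Lemma 3.**

(a) *We have $\ell\ge0$, $\ell(0)\le8$ and $\|D^2\ell\|\le C_0$, where $C_0$ is an absolute constant.*

(b) *Suppose $d_T>1$, and $W_i=1$ for every $1\le i<T$ with $d_i\le1$. Then $|\nabla_z\ell|\ge1/\sqrt2$.*

*If every $W_i$ is replaced by $1$, the same statements hold with $\ell(0)\le8T$.*

*Proof.* (a) Every summand is nonnegative. At the origin, $W_i=0$ for $i\ge1$, so only the first summand remains.

The gradient of $Z_i$ has norm $O(\sqrt M/(M\rho))=O(1)$. Its Hessian is block diagonal with norm $O(1/(M\rho^2))=O(1)$. Thus $W_i$, $G_i$, $B_i$ and their first two derivatives are bounded by absolute constants, as is $D^2V$. Summands whose indices have the same parity involve disjoint variables. This bounds $D^2\ell$.

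(b) Let $i$ be the first index with $d_i>1$. Then $G_{i-1}=W_{i-1}=1$, and
$$\nabla_{z_i}\ell=\left(\frac{d_i}{\sqrt{1+d_i^2}}-W_iB_{i+1}\,\chi'(2-d_i)\right)\frac{z_i-4u_i}{d_i},$$
where the second term is absent if $i=T$. Since $B_{i+1}\le0$, the coefficient is at least $1/\sqrt2$. ∎

### B.2 The Regression Model

Let $c_0=\min(1/8,1/C_0)$. Take $E\ge(6\varepsilon/c_0)^2$, and put $a=6\varepsilon/(c_0E)\le E^{-1/2}$ and $K=\sqrt\kappa/3\ge1$. The parameters are $\theta=(x,y)$, with the same block structure as $(z,b)$, and $\theta_0=0$. Define
$$z=ax,\qquad\chi_{ij}=\chi\big(M(2-d_i)-j+1\big),\qquad f_{ij}(x)=\frac{\rho\sqrt E}{K}\,\chi_{ij}\,u_{ij},$$
$$b=\frac K{\sqrt E}\big(y-f(x)\big),\qquad L=c_0E\,\ell(z,b),\qquad\xi=2\big(x,\,K(y-f(x))\big).$$
As $d_i$ falls from $2$ to $1$, the shifts $\chi_{i1},\dots,\chi_{iM}$ switch on one at a time. At $\theta_0$ we have $z=0$ and $b=0$.

We use two choices of the parameters, one for each term of $N_p$.

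*Case I.* Take $E=(6\varepsilon/c_0)^2$ and $T=\lfloor\Delta/E\rfloor$, which is at least $2$ if the constant $c$ in the theorem is small. Delete the variables $y$ and $b$, and replace every $W_i$ by $1$. Let the query budget be $t=T$.

*Case II.* Take $E=\Delta$ and
$$T=M=\Big\lfloor a^{-1}(c_1\kappa/\varepsilon)^{1/(2p+1)}\Big\rfloor,$$
where $c_1>0$ is a small constant depending on $p$. Let $t=\lfloor M/4\rfloor$. We may assume $M\ge8$, since otherwise the second term of $N_p$ is bounded and Case I suffices.

In both cases $L\ge0$ and $L(\theta_0)\le\Delta$. The larger of the two budgets is at least a constant times $N_p$.

In Case II, near any point at most one $\chi_{ij}$ is nonconstant for each $i$, and different values of $i$ involve disjoint inputs and outputs. For $1\le k\le p+1$ we therefore have
$$\|D^kf\|\le C\,\frac{\rho\sqrt\Delta}{K}(Ma)^k=C'\sqrt{\varepsilon/\kappa}\,(Ma)^{k-1/2}\le C'\sqrt{c_1}\le\tfrac14.\tag{7}$$
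Here $C,C'$ depend only on $p$. We used $c_1\kappa/\varepsilon\ge1$, which holds when $c\le c_1$.

Consider first the flat metric $g_0=D\xi^\top D\xi$. In both cases it has the following properties.

- Its eigenvalues lie in $[9/4,\,25\kappa/36]$. In Case I this holds because $g_0=4I$. In Case II, the Jacobian of $(x,y)\mapsto(x,y-f(x))$ has singular values in $[3/4,5/4]$ by (7).
- Its connection is zero in Case I and $(0,-D^2f)$ in Case II. So (A2) holds with $1/4$ in place of $1$.
- The Riemannian Hessian of $L$ is its ordinary Hessian in the coordinates $\xi$. Since $a\le E^{-1/2}$, its norm is at most $c_0C_0/4\le1/4$.
- Wherever Lemma 3(b) applies, $|\nabla L|_{g_0^{-1}}\ge c_0Ea/(2\sqrt2)>2\varepsilon$.

We now realize $L$ as a negative log-likelihood. Let $O:\mathbb R\to\mathbb R^2$ traverse a circle centered at the origin at unit speed, with period $2\rho\sqrt E$. (In Case I any period will do.) For a large constant $A$, define the model outputs
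$$r(\theta)=\Big(O(\xi_1),\dots,O(\xi_n),\sqrt{2L+A}\Big),$$
where $\xi_1,\dots,\xi_n$ are the scalar coordinates of $\xi$. Then $\frac12|r|^2=L+\text{const}$, and the Fisher matrix is
$$g=g_0+\frac{\nabla L\,\nabla L^\top}{2L+A}.$$
We have $L\ge0$, and every derivative of $L$ and $\xi$ of positive order is bounded. Hence $g\to g_0$ uniformly as $A\to\infty$, together with each derivative. The connection, its derivatives, the Riemannian Hessian and the gradient norm converge uniformly as well.

All the bounds above have slack. We can therefore fix one $A$, for the finitely many choices of secrets, such that (A1)–(A3) hold on $\mathbb R^n$ and no point covered by Lemma 3(b) is $\varepsilon$-stationary.

### B.3 What a Query Reveals

Write $\tilde y=Ky/\sqrt E$, so that $b_{ij}=\tilde y_{ij}-\rho\chi_{ij}u_{ij}$. We say that a query

- *hits* $u_i$ if $|z_i-4u_i|\le2$, and hits $u_{ij}$ if $|\tilde y_{ij}-\rho u_{ij}|\le\rho/2$;
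- *opens* $u_1$ always, opens $u_{i+1}$ if it hits $u_i$, and opens $u_{ij}$ if $0<M(2-d_i)-j+1<1$.

Basis vectors are at distance $\sqrt2$ from each other, so a given query hits at most one of the $m$ possible values of each secret. Whether a query opens a secret does not depend on the value of that secret.

**Lemma 4.** *Fix all secrets but one, and a query that does not open the remaining one. The answer is the same for all values of that secret which the query does not hit.*

*Proof.* Suppose the secret is $u_i$. Then $d_{i-1}>2$ and $d_i>2$, so $G_{i-1}$, $G_i$ and all $\chi_{ij}$ vanish near the query. These factors account for every dependence of $r$ on $u_i$.

Suppose the secret is $u_{ij}$. Near the query, $\chi_{ij}$ is identically $0$ or identically $1$. In the first case $u_{ij}$ does not appear. In the second case $|b_{ij}|>\rho/2$, so its term in $Z_i$ is identically $1$ nearby and $L$ does not depend on $u_{ij}$. The only other effect of $u_{ij}$ is to shift one coordinate of $\xi$ by $2\rho\sqrt E$, which is a period of $O$. ∎

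**Proof of Theorem 2.** Call a run *lucky* if one of its first $t$ queries hits a secret that no earlier query has opened.

Fix the algorithm's random seed and all secrets but one. Simulate the algorithm with the common answers from Lemma 4, stopping after $t$ queries or as soon as it issues a query that opens the remaining secret. The simulated queries hit at most $t$ values of that secret. For every other value, the real run agrees with the simulation up to its end and is not lucky for this secret. Each secret therefore contributes at most $t/m$ to the probability of luck.

Choose $m$ to be $2t$ times the number of secrets. The dimension is then polynomial in $N_p$, and the run is lucky with probability at most $1/2$.

Suppose the run is not lucky. A hit on $u_{i+1}$ must come after a hit on $u_i$, and the first query cannot hit $u_1$. Since $t\le T$, none of the first $t$ queries hits $u_T$. All of them have $d_T>2$. In Case I, Lemma 3(b) now applies.

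In Case II, each query opens at most one of $u_{i1},\dots,u_{iM}$ for each $i$. Each of the first $t$ queries thus hits at most $t\le M/4$ of them. If $d_i\le1$, then all $\chi_{ij}$ equal $1$, and every secret $u_{ij}$ that is not hit contributes $1/M$ to $Z_i$. Hence $Z_i\ge3/4$ and $W_i=1$, so Lemma 3(b) applies again.

In both cases, none of the first $t$ queries is $\varepsilon$-stationary. ∎

## Appendix C: Proofs for Regression Models

**Proof of Proposition 1.** Let $\Omega=\operatorname{diag}(\omega)$ and $q=D^2r[u,u]$. Then $\Gamma(u,u)=g^{-1}J^\top\Omega q$ is the weighted least squares solution of $Jw=q$. Cramer's rule and the Cauchy–Binet formula give the classical identity (Ben-Tal and Teboulle, 1990)
$$g^{-1}J^\top\Omega q=\sum_Q\pi_Q\,J_Q^{-1}q_Q,\qquad\pi_Q\propto\det(J_Q)^2\prod_{i\in Q}\omega_i,\qquad\sum_Q\pi_Q=1,$$
where $Q$ ranges over sets of $n$ rows. The vector $\pi$ is the softmax of the smooth functions $\log\det(J_Q)^2$, shifted by constants that depend on $\omega$. Every derivative of softmax is globally bounded. This proves the first claim.

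Next, $H(u,u)-|u|_g^2=r^\top\Omega\,(q-J\Gamma(u,u))$. Let $Q$ consist of the $n$ rows with the largest weights, and let $\omega_*$ be the smallest of these weights. The vector $J_Q^{-1}q_Q$ fits those rows exactly and the others to within $O(|u|^2)$. By optimality of $\Gamma(u,u)$,
$$|q-J\Gamma(u,u)|_\Omega\le C\sqrt{\omega_*}\,|u|^2\le C'|u|\,|u|_g,$$
where we used $|u|_g^2\ge\omega_*|J_Qu|^2$. Finish with Cauchy–Schwarz and $|r|_\Omega=\sqrt{2L}$. ∎

**Proof of Theorem 3.** Constants may depend on $f$, $p$ and $\eta$. Put $\phi=y-f(x)$, $\nu=\nabla\phi=(-f',1)$ and $\tau=(1,f')$. Then
$$g=e_1e_1^\top+K^2\nu\nu^\top,\qquad\nabla L=xe_1+K^2\phi\,\nu,\qquad\Gamma(u,u)=-f''u_1^2\,e_2.$$
Moreover $H=g$ and $|\nabla L|_{g^{-1}}^2=2L$. On $U=\{|x|<2\}$, the problem is therefore regular of every order, after the rescaling of Section 2.2.

The upper bound follows from Theorem 1 with a constant $\varepsilon$. A rejection caused by the cap has $s>s_0$, which only changes $c'$ in that proof.

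We turn to the lower bound. As long as $L\le1/2$, we have
$$|x|\le1,\qquad K|\phi|\le1,\qquad\lambda s^2\le\delta_\lambda^2\le2L\le1.$$

*Step 1: the squared offsets are summable.* For $\lambda\le K^2$, Cauchy–Schwarz gives
$$\delta_\lambda^2\ge\frac{(\partial_yL)^2}{K^2+\lambda}\ge\frac{K^2\phi^2}2.$$
The first rule thus lowers the loss by at least $\eta K^2\phi^2/2$. The damping $\lambda=K^2$ has $s\le1/K$, so for large $K$ it obeys the cap and Lemma 2 applies to it. Hence the second rule achieves at least the same decrease. The loss stays at most $1/2$, and for every $N$,
$$\sum_{k=0}^NK^2\phi_k^2\le C.\tag{8}$$

*Step 2: each step creates an offset.* We claim that there is $\zeta\in(0,\frac14]$ such that every update from a point with $x\ge1-\zeta$ satisfies
$$s^{p+1}\le C\big(|\phi|+|\phi_+|+K^{-2}\big).\tag{9}$$

Multiplying $g_\lambda v=-\nabla L$ by $\tau^\top$ gives $v_1+\lambda\,\tau\cdot v=-x$. The cap $s\le s_0$ therefore forces $\lambda$ to be as large as we wish, if $s_0$ is small. In particular $\lambda\ge1$.

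Put $\beta=\lambda/K^2$ and $G=I+\lambda^{-1}e_1e_1^\top$. The Sherman–Morrison formula gives
$$P=G^{-1}-\frac{G^{-1}\nu\nu^\top G^{-1}}{\beta+\nu^\top G^{-1}\nu}.\tag{10}$$
It follows that $|P\nu|\le2\beta$ and $0\le\nu^\top P\nu\le\beta$. Since $v=-P\nabla L/\lambda$,
$$|\nu\cdot v|\le|\phi|+2K^{-2}.\tag{11}$$
Along the damped geodesic, $(\phi\circ\gamma)''=P\nu\cdot\Gamma(\dot\gamma,\dot\gamma)=O(\beta s^2)=O(K^{-2})$. Hence
$$|\phi(\gamma(1))|\le2|\phi|+O(K^{-2}).\tag{12}$$
Lemma 1, applied at orders $p$ and $p+1$, gives
$$\phi(\gamma(1))-\phi_+=\frac{\nu\cdot\gamma^{(p+1)}(0)}{(p+1)!}+O(s^{p+2}).\tag{13}$$

By (10), the damped connection $(I-P)\Gamma$ is independent of $y$ and smooth in $(x,\lambda^{-1},\beta)$, including at $\lambda^{-1}=\beta=0$. There it equals $\nu\,D^2\phi/|\nu|^2$. The unit-speed curve $\sigma$ is a geodesic of this limiting connection, because $\ddot\sigma$ is normal to the floor and $\phi\circ\sigma=0$.

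The vector $\gamma^{(p+1)}(0)$ is a homogeneous polynomial of degree $p+1$ in $v$. By genericity and continuity, there are $\zeta,c>0$ such that
$$|\nu\cdot\gamma^{(p+1)}(0)|\ge c\,s^{p+1}\quad\text{whenever}\quad1-x\le\zeta,\quad\lambda^{-1}\le\zeta,\quad\beta\le\zeta,\quad|\nu\cdot v|\le\zeta s.$$
Choose $s_0$ so small that $\lambda^{-1}\le\zeta$ always holds and the remainder in (13) is at most half of the resulting lower bound on the main term. Then (12) and (13) give (9) when $\beta\le\zeta$ and $|\nu\cdot v|\le\zeta s$.

If $\beta>\zeta$, then $s^{p+1}\le s^2\le1/\lambda=O(K^{-2})$. If $|\nu\cdot v|>\zeta s$, then (11) gives (9) directly. This proves the claim.

*Step 3: counting.* Halving the loss requires $|x|\le1/\sqrt2<1-\zeta$. Let $N$ be the first index with $x_N<1-\zeta$. Each update has length $O(s)$, so $\sum_{k<N}s_k\ge c$. By Hölder's inequality, (9) and (8),
$$c'K^2N^{-(2p+1)}\le K^2\sum_{k<N}s_k^{2p+2}\le C\,(1+NK^{-2}).$$
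Either $N\ge K^2$, or the right-hand side is at most $2C$. In both cases $N=\Omega(K^{2/(2p+1)})$. ∎

**Proof of Proposition 2.** The undamped geodesic is $x(t)=(1-ht)x$, $\phi(t)=(1-ht)\phi$. The coordinate $y(t)=\phi(t)+x(t)^{p+1}$ is a polynomial of degree at most $p+1$, and update (1) drops its term of degree $p+1$. With $s_k=x_k-x_{k+1}\ge0$, this gives
$$x_{k+1}=(1-h_k)x_k,\qquad\phi_{k+1}=(1-h_k)\phi_k-(-s_k)^{p+1}.$$
All the errors have the same sign, and the bound on the loss gives $|\phi_k|\le1/K$. In particular $s_k\le K^{-1/(p+1)}$.

Let $N$ be the first index with $x_N\le3/4$, which comes no later than the halving of the loss. For large $K$ we have $x_N\ge1/2$, and so
$$\frac1K\ge|\phi_N|=\sum_{k<N}\frac{x_N}{x_{k+1}}\,s_k^{p+1}\ge\frac12\cdot4^{-(p+1)}N^{-p}.$$
Hence $N=\Omega(K^{1/p})$. ∎
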